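\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Barrier Surface in the Cooperative Football Differential Game of Well-Separated Dubins Cars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The football differential game is studied with turn constraints on both teams: $N$ Dubins cars, which may cross the sidelines, try to stop another Dubins car from reaching the goal. In two cases the Barrier surface is obtained exactly, even for point capture: the evader wins if and only if it can reach some goal point before every pursuer. In the first case the players move in the plane at the same speed and the pursuers turn at least as tightly as the evader. Every player starts at least 50 evader turning radii from the goal line, and each pursuer's distance to one of the corners differs from the evader's by at least that much. In the second case the goal is any compact convex set, and the pursuers are faster and have at least the evader's lateral acceleration (strictly more in dimension three and higher). The separations must be large, and the players may not head directly away from the critical goal point, the evader by a fixed margin. The same speed result is shown to fail for a pursuer with a larger turning radius, and for identical vehicles in three dimensions.
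\end{abstract}

\section{Introduction} \label{sec:intro}
The game of kind asks which team can force a win from a given state. For players with simple motion, Isaacs' geometric method \cite{Isaacs65} answers by comparing arrival times. Garcia, Casbeer, and Pachter \cite{Garcia20} used it to construct the Barrier surface of the football game with two same speed or faster pursuers; the game of degree was solved in \cite{GarciaACC19}. The method now covers many pursuers, convex goals, higher dimensions, and pursuers that steer at discrete times \cite{YanShi19,Lee21,Ivanov26}. In all these works the players can change direction instantly.

Cars and aircraft cannot, and for them being first is not obviously enough. A pursuer that arrives early overshoots. It has to bring its heading onto a collision course, which takes time, and meanwhile the evader may feint. Numerical solutions \cite{Mitchell05} are limited to a few state variables, whereas three cars already have nine. The closest analytical results are those of Yan et al. \cite{Yan21,Yan23}, who give sufficient conditions for faster Dubins pursuers with positive capture radii to beat an evader with simple motion. Dubins intruders that are tasked to move radially toward a target are treated in \cite{Pourghorban25}. Without a goal, one has the game of two cars \cite{Isaacs65,Merz72}. There, point capture from every state is possible exactly when the pursuer is faster and has at least the evader's lateral acceleration \cite{Cockayne67}; see also \cite{Rublein72}. Time-optimal play from distant states is studied in \cite{Chaudhari20}, where it is also shown that containment of reachable sets does not imply capture. To our knowledge, no exact Barrier surface is available for a multi-pursuer reach-avoid game with turn constraints on both teams.

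In this paper such a surface is obtained for well-separated players. We consider the two scenarios of \cite{Garcia20}, with any number of pursuers and without confining the pursuers to the field: 1) same speed pursuers that turn at least as tightly as the evader, with point capture and arbitrary headings, and 2) faster pursuers that satisfy the acceleration condition above, under a restriction on the initial headings. The second scenario allows any compact convex goal, any capture radii, and, if the acceleration condition is strict, any dimension. In both, the winner is decided by the Dubins arrival times, which are elementary functions of the state. The criterion has no error term, and it reduces to that of \cite{Garcia20} as the turning radii tend to zero.

Like the pursuers of \cite{Yan23}, ours first steer to a state from which a region can be held. They then hold it by classical parallel navigation \cite{Cockayne67,Petrosyan93}. In \cite{Yan23} the steering is paid for with a safety margin. The main step here is to show that it can be done at no cost: whatever a pursuer loses in turning onto the collision course, the evader has lost as well. This is a delicate property. We show that a same speed pursuer with a slightly larger turning radius, or an identical pursuer in three dimensions, can lose however far ahead it is.

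Section \ref{sec:Problem} formulates the game and collects the basic lemmas. Same speed players are treated in Section \ref{sec:ss} and faster pursuers in Section \ref{sec:FP}. Section \ref{sec:fail} gives the two negative results, and Section \ref{sec:concl} concludes.

\section{The Football Pursuit-Evasion DG with Turn Constraints} \label{sec:Problem}
The evader and the pursuers have positions $E,P_1,\dots,P_N\in\mathbb{R}^n$, $n\geq2$, and unit heading vectors $h_E,h_1,\dots,h_N$. Together these form the state $\textbf{x}$. Time is scaled so that the evader has unit speed, and
\begin{equation}
\begin{alignedat}{2}
\dot E&=h_E, &\qquad |\dot h_E|&\leq\omega:=1/\rho,\\
\dot P_i&=v_ih_i, &\qquad |\dot h_i|&\leq\omega_i:=v_i/\rho_i,
\end{alignedat}
\end{equation}
where $\rho$ and $\rho_i$ are the minimum turning radii. The controls are the measurable functions $\dot h_E$ and $\dot h_i$. Except in Section \ref{sec:fail}, we assume
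\begin{align}
\gamma_i:=1/v_i\leq1,\qquad \omega_i\geq\gamma_i\omega. \label{eq:acc}
\end{align}
The second inequality compares lateral accelerations: it reads $v_i^2/\rho_i\geq1/\rho$.

Capture occurs when $|P_i-E|\leq r_i$ for some $i$, where $r_i\geq0$. The evader \textit{scores} if it reaches the compact convex goal $G$ strictly before capture. In the football game $n=2$, the field is $\Omega=[0,\bar x]\times[0,\infty)$, and $G$ is the segment between the corners $g_0=(0,0)$ and $g_1=(\bar x,0)$. The pursuers may leave the field. Theorems \ref{th:ss} and \ref{th:FP} hold whether or not the evader is confined to $\Omega$, provided a confined evader starts at least $2\rho$ from the sidelines, since its winning path then stays in $\Omega$.

Let $\mathcal{R}_p$ be the set of states from which the pursuers have a non-anticipative strategy against which no control of the evader scores, and let $\mathcal{R}_e$ be its complement. The Barrier surface is their common boundary. Our evader strategies are open-loop or are revised at finitely many instants, so they can be played against any such strategy.

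Consider a vehicle at $x$ with heading $h$ and turning radius $\varrho$, and a point $g$ with $|g-x|\geq2\varrho$. Its \textit{nominal path} to $g$ turns toward $g$ at the full rate and then runs straight. If $g$ is exactly behind the vehicle, any direction of turn may be used. Let $\xi=h\cdot(g-x)$ and let $\zeta\geq0$ be the distance from $g$ to the line $x+\mathbb{R}h$. The length $s$ of the straight part and the turn angle $\varphi\in[0,2\pi)$ are given by
\begin{align}
s=\sqrt{\xi^2+\zeta^2-2\varrho\zeta},\qquad
\mathrm{e}^{\mathrm{j}\varphi}=\frac{\xi+\mathrm{j}(\zeta-\varrho)}{s-\mathrm{j}\varrho}, \label{eq:path}
\end{align}
where $\mathrm{j}^2=-1$. The total length is $L(g)=s+\varrho\varphi$, and the direction of the straight part is denoted by $e$.

In the plane, no admissible path from $(x,h)$ to $g$ is shorter than $L(g)$ \cite{Cockayne75,Bui94}. The same is true in $\mathbb{R}^n$. Indeed, at unit speed the range $R$ to $g$ and the angle $\alpha$ between the heading and the direction to $g$ satisfy $\dot R=-\cos\alpha$ and $|\dot\alpha-\sin\alpha/R|\leq1/\varrho$, and a planar vehicle can reproduce any such pair of functions.

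The function $L$ is continuous, and \eqref{eq:path} gives $d\xi+\mathrm{j}\,d\zeta=\mathrm{e}^{\mathrm{j}\varphi}(dL+\mathrm{j}s\,d\varphi)$. Hence
\begin{align}
\nabla L(g)=e \label{eq:grad}
\end{align}
whenever $|g-x|>2\varrho$ and $g$ is not exactly behind the vehicle.

Define the arrival times $T_E=L_E$ and $T_i=(L_i-r_i)/v_i$. Under the separation hypotheses of our theorems they are defined and positive on $G$. The \textit{Barrier function} is
\begin{align}
B(\textbf{x})=\max_{g\in G}\ \min_{1\leq i\leq N}\big(T_i(g)^2-T_E(g)^2\big), \label{eq:B}
\end{align}
and a maximizer is called an \textit{aim point}. Finally, put
\begin{align}
\tau=\max\{1/\omega,1/\omega_1,\dots,1/\omega_N\},\qquad t_1=2\pi\tau. \nonumber
\end{align}
Every nominal turn is complete by time $t_1$.

\begin{lemma} \label{lem:range}
Let $|g-x(0)|\geq2\varrho$. Every admissible trajectory of speed $v$ satisfies $|x(t)-g|\geq L(g)-vt$ when $vt\geq2\pi\varrho$.
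\end{lemma}
\textit{Proof}. On the sphere of radius $2\varrho$ about $x(0)$, the derivative of $L$ with respect to the polar angle is $\xi\sin\varphi-\zeta\cos\varphi=\varrho(1-\cos\varphi)\geq0$. So $L$ is largest at the rear, where it equals $(2+\pi+2\arctan\frac12)\varrho<2\pi\varrho$. Let $y$ be the first point at which the segment from $g$ to $x(t)$ meets this sphere, or let $y=x(t)$ if there is none. In both cases $L(y)\leq vt$. By \eqref{eq:grad} and continuity, $L(g)\leq L(y)+|y-g|\leq vt+|x(t)-g|$. \ $\square$

\begin{lemma} \label{lem:evader}
Suppose that initially $|P_i-E|>r_i+(1+v_i)t_1$ for all $i$, and let $E$ follow its nominal path to an aim point $g$. If $B(\textbf{x})>0$, it scores. If $B(\textbf{x})=0$, it is not captured before it arrives at $g$.
\end{lemma}
\textit{Proof}. There is no capture up to time $t_1$. For $t_1\leq t\leq T_E(g)$, Lemma \ref{lem:range} gives
\begin{align}
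|P_i-g|\geq r_i+v_i(T_i(g)-t)\geq r_i+|E-g|. \nonumber
\end{align}
If $B>0$ the last inequality is strict, which excludes capture. If $B=0$, capture at $t<T_E(g)$ forces equality throughout. Then $v_i=1$, and $P_i$ and $E$ have run straight toward $g$ along the same ray since time $t_1$. Their distance at $t_1$ was therefore $r_i$, a contradiction. \ $\square$

The next lemmas concern one pursuer with point capture, so we write $P,v,\gamma,h_P,\omega_P,T_P,e_P$ for its data. Let
\begin{align}
z=E-P,\quad d=|z|,\quad \nu=z/d,\quad \Pi=I-\nu\nu^{T}, \nonumber
\end{align}
and, for $|w|\leq1$, define the unit vector
\begin{align}
H(w)=\gamma\Pi w+\sqrt{1-\gamma^2|\Pi w|^2}\;\nu. \label{eq:H}
\end{align}
The pursuer is on the \textit{collision course} if $h_P=H(h_E)$. For a unit vector $w$ the square root equals $\sqrt{1-\gamma^2+\gamma^2(w\cdot\nu)^2}$. Hence $H$ is $\gamma$-Lipschitz on the unit sphere, for distances and therefore also for angles. The following property of parallel navigation is classical \cite{Cockayne67,Petrosyan93}; we include a proof that covers $\gamma=1$.

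\begin{lemma} \label{lem:hold}
A pursuer that is on the collision course at time $t_2$ can stay on it. The distance $d$ then decreases at a rate of at least $v-1$, and before capture the evader cannot reach any point $x$ at which
\begin{align}
\Psi(x):=|x-E(t_2)|^2-\gamma^2|x-P(t_2)|^2\geq0. \label{eq:Psi}
\end{align}
\end{lemma}
\textit{Proof}. Freeze $\nu$ at time $t_2$ and use $h_P=H(h_E)$. This is admissible because $|\dot h_P|\leq\gamma\omega\leq\omega_P$. With the seminorm $\|w\|^2=(v^2-1)|\Pi w|^2+v^2(w\cdot\nu)^2$ we have $\dot P=\Pi h_E+\|h_E\|\nu$. Thus $\dot z$ is a nonpositive multiple of $\nu$, of length at least $v-1$, and the line of sight does not rotate.

Let $y=E(t)-E(t_2)$ with $d(t)>0$. The vector $E(t)-P(t_2)$ has transverse part $\Pi y$, and its component along $\nu$ is $\int_{t_2}^t\|h_E\|+d(t)>\|y\|$. Its squared length therefore exceeds $|\Pi y|^2+\|y\|^2=v^2|y|^2$, that is, $\Psi(E(t))<0$. \ $\square$

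For a fixed point $g$, let $u_E$ and $u_P$ be the unit vectors from the current positions $E$ and $P$ toward $g$. Let $\alpha=\angle(h_E,u_E)$ and $\beta=\angle(h_P,u_P)$, both in $[0,\pi]$. The pursuer's \textit{lead} $D$ and its derivative are
\begin{align}
D=|g-E|-\gamma|g-P|,\qquad \dot D=\cos\beta-\cos\alpha. \label{eq:D}
\end{align}

\begin{lemma} \label{lem:angle}
If $E$, $P$, and $g$ are distinct, then
\begin{align}
\angle\big(u_P,H(u_E)\big)\leq\pi|D|/d. \nonumber
\end{align}
\end{lemma}
\textit{Proof}. By continuity we may assume that the triangle $EPg$ is nondegenerate. Let $a$ and $b$ be its angles at $E$ and $P$. The vectors $u_P$ and $H(u_E)$ lie in its plane, on the same side of $\nu$. They make angles $b$ and $b_0=\arcsin(\gamma\sin a)\leq a$ with $\nu$. By the law of sines,
\begin{align}
\frac{|D|}{d}=\frac{|\sin b-\sin b_0|}{\sin(a+b)}
=\frac{\cos\frac{b_0+b}{2}\,\sin\frac{|b-b_0|}{2}}{\cos\frac{a+b}{2}\,\sin\frac{a+b}{2}}. \nonumber
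\end{align}
Since $b_0+b\leq a+b<\pi$, this is at least $\sin\frac{|b-b_0|}{2}\geq|b-b_0|/\pi$. \ $\square$

\section{Same Speed Players} \label{sec:ss}
We begin with the football game for equal speeds and point capture. It includes the case of identical cars, and the initial headings are arbitrary.

\begin{theorem} \label{th:ss}
Consider the football game with $v_i=1$, $r_i=0$, and $\rho_i\leq\rho$ for all $i$. Suppose that every player starts at least $50\rho$ from $G$, and that
\begin{align}
\max_{k=0,1}\big|\,|g_k-E|-|g_k-P_i|\,\big|\geq50\rho \quad\text{for all } i. \label{eq:sep}
\end{align}
Then $\textbf{x}\in\mathcal{R}_e$ if $B(\textbf{x})>0$, and $\textbf{x}\in\mathcal{R}_p$ if $B(\textbf{x})\leq0$. In the latter case at most two pursuers are needed.
\end{theorem}

Condition \eqref{eq:sep} keeps the evader out of a neighborhood of each pursuer, cut out by two annuli of width $100\rho$ centered at the corners.

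Each active pursuer plays in three stages. It follows its nominal path to a point $g$ until time $t_1$, ignoring the evader. It then turns onto the collision course, and finally it stays there. The next lemma describes the second stage. It is stated for $\gamma\leq1$ because it is used again in Section \ref{sec:FP}.

\begin{lemma} \label{lem:turn}
Let $n=2$, and let $E$, $P$, and $g$ be initially at least $50v\tau$ apart from one another. After following its nominal path to $g$ until $t_1$, the pursuer can reach the collision course at a time $t_2\leq4\pi\tau$ in such a way that
\begin{align}
\beta\leq\gamma\alpha+5|D|/d\quad\text{on }[t_1,t_2]. \label{eq:beta}
\end{align}
\end{lemma}
\textit{Proof}. Up to time $4\pi\tau$ each player moves less than $13v\tau$. Hence $d\geq24v\tau$ and $|g-P|\geq37v\tau$, so $\nu$ and $u_P$ rotate at rates of at most $1/(12\tau)$ and $1/(37\tau)$.

Let $\vartheta$, $\psi$, $q$, and $q_0$ be the signed angles from $\nu$ to $h_P$, $u_P$, $H(h_E)$, and $H(u_E)$. Choose them continuous in time, with $q,q_0\in[-\pi/2,\pi/2]$ and $\vartheta(t_1)=\psi(t_1)\in[-\pi,\pi]$. By symmetry assume $\vartheta(t_1)\leq q(t_1)$. The pursuer turns counterclockwise at its full rate until the first time $t_2$ at which $\vartheta=q$. Since $\dot\vartheta\geq11/(12\tau)$ and $\vartheta$ has to increase by at most $3\pi/2$, we have $t_2-t_1<2\pi\tau$. The difference $\vartheta-\psi$ increases, so $\psi\leq\vartheta\leq q$ and
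\begin{align}
\beta\leq q-\psi\leq|q-q_0|+|q_0-\psi|. \nonumber
\end{align}
The Lipschitz property of $H$ gives $|q-q_0|\leq\gamma\alpha$.

If $|\psi|\leq\pi$, then $\psi$ and $q_0$ do not have opposite signs. So $|q_0-\psi|$ is the angle in Lemma \ref{lem:angle}, and \eqref{eq:beta} follows.

If $|\psi|>\pi$, then $\cos\psi\leq-1/\sqrt2$, because $\psi$ has changed by at most $2\pi(\frac1{12}+\frac1{37})<\frac\pi4$. Therefore
\begin{align}
D\geq u_P\cdot(g-E)-|g-P|=-d\cos\psi\geq d/\sqrt2, \nonumber
\end{align}
and $\beta\leq\pi<5D/d$. \ $\square$

\textit{Proof of Theorem \ref{th:ss}}. Here $\tau=\rho$, and \eqref{eq:sep} implies $|P_i-E|\geq50\rho$. The case $B>0$ is Lemma \ref{lem:evader}, so assume $B\leq0$.

First let $g\in G$, and let $P$ be a pursuer with $T_P(g)\leq T_E(g)$ that plays the three stages for $g$. Lemma \ref{lem:range}, applied to the evader, gives
\begin{align}
D(t_1)\geq(T_E(g)-t_1)-(T_P(g)-t_1)\geq0. \nonumber
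\end{align}
The cosine is decreasing and $1$-Lipschitz on $[0,\pi]$. Hence \eqref{eq:D} and \eqref{eq:beta} give $\dot D\geq-5|D|/d$, and $D(t_2)\geq0$ by Gronwall's inequality. Thus $\Psi(g)\geq0$, whatever the evader has done.

Call $P_i$ a \textit{left} pursuer if initially
\begin{align}
&|g_0-E|-|g_0-P_i|\geq50\rho \quad\text{or} \nonumber\\
&|g_1-E|-|g_1-P_i|\leq-50\rho. \nonumber
\end{align}
Otherwise call it a \textit{right} pursuer; by \eqref{eq:sep}, it then satisfies one of these inequalities with $g_0$ and $g_1$ interchanged. Up to time $4\pi\rho$ these differences change by at most $8\pi\rho<50\rho$. So a left pursuer has $\Psi(g_0)>0$ or $\Psi(g_1)<0$. Since $\gamma=1$, the function $\Psi$ is affine, and either inequality together with $\Psi(g)\geq0$ gives $\Psi\geq0$ on $[g_0,g]$. The evader cannot reach $G$ by time $4\pi\rho$. By Lemma \ref{lem:hold}, a left pursuer therefore prevents a score on $[g_0,g]$. In the same way, a right pursuer prevents a score on $[g,g_1]$.

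It remains to choose $g$. Let $S_L$ be the set of $g\in G$ such that $T_i(g)\leq T_E(g)$ for some left pursuer, and define $S_R$ likewise. These sets are closed, and they cover $G$ because $B\leq0$. If both are nonempty they have a common point $g$, since $G$ is connected. A left and a right pursuer playing for this $g$ then protect all of $G$. If $S_R$ is empty, one left pursuer playing for $g_1$ suffices. The case of empty $S_L$ is symmetric. \ $\square$

The function $B$ is continuous, and advancing the evader slightly along its nominal path changes $B=0$ into $B>0$. So the Barrier surface is exactly $B(\textbf{x})=0$ in any open set of states to which Theorem \ref{th:ss}, or Theorem \ref{th:FP} below, applies.

\begin{corollary} \label{cor:ss}
Under the hypotheses of Theorem \ref{th:ss}, let $B(\textbf{x})=0$. Then every aim point $g$ is a corner, or a point at which a left pursuer, a right pursuer, and the evader have equal arrival times. For given states of the pursuers and a given heading of the evader, the cross-section of the Barrier surface lies on involutes of circles of radius $\rho$. They are given by $T_E(g)=T_i(g)$, that is, in the evader's body coordinates of $g$,
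\begin{align}
\xi+\mathrm{j}\zeta=\mathrm{j}\rho+\mathrm{e}^{\mathrm{j}\varphi}\big(T_i(g)-\rho\varphi-\mathrm{j}\rho\big), \label{eq:inv}
\end{align}
where $g$ is a corner or an isolated zero on $G$ of some $T_i-T_k$.
\end{corollary}
\textit{Proof}. Let $g$ be an aim point other than a corner, and let $P_i$ be a left pursuer with $T_i(g)=T_E(g)=T$. Move $E$ and $P_i$ along any nominal paths to $g$ until time $t_1$. The affine function $|x-E(t_1)|^2-|x-P_i(t_1)|^2$ vanishes at $g$, is positive at $g_0$ or negative at $g_1$, and has gradient $2(T-t_1)(e_E-e_i)$. Hence $(e_E-e_i)\cdot(g_1-g_0)<0$. By \eqref{eq:grad}, both one-sided derivatives of $T_i-T_E$ along $G$ are positive at $g$. For a right pursuer they are negative. Since $g$ is a maximizer in \eqref{eq:B}, both kinds must occur, and the difference of their arrival times has an isolated zero at $g$. Equation \eqref{eq:inv} is \eqref{eq:path} with $L=T_i(g)$. \ $\square$

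For $\rho=0$ the curves \eqref{eq:inv} are the circles centered on the goal line that were found in \cite{Garcia20}. At long range $L(g)$ exceeds the straight-line distance by about $\varrho(\varphi-\sin\varphi)$, so the heading of a player changes its effective distance by up to about $\pi$ turning radii.

\section{Faster Pursuers} \label{sec:FP}
We now let the pursuers be faster than the evader. Their speeds, turning radii, and capture radii may all differ.

\begin{theorem} \label{th:FP}
Let $G\subset\mathbb{R}^n$ be compact and convex. Let $\gamma_i<1$, $r_i\geq0$, and $\omega_i\geq\gamma_i\omega$ for all $i$, the last inequality being strict if $n\geq3$. For each $\eta\in(0,\pi/2]$ there is a constant $K$, depending only on $\eta$ and the ratios $\gamma_i$ and $\rho_i/\rho$, with the following property. Suppose that
\begin{enumerate}
\item[(i)] $E$ starts at least $K\rho$ from $G$, and each $P_i$ starts at least $r_i+K\rho$ from $E$ and from $G$;
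\item[(ii)] for some aim point $g$, the evader's nominal turn angle is at most $\pi-\eta$, and $g$ is not exactly behind any pursuer.
\end{enumerate}
Then $\textbf{x}\in\mathcal{R}_e$ if $B(\textbf{x})>0$, and $\textbf{x}\in\mathcal{R}_p$ if $B(\textbf{x})\leq0$. In the latter case at most $n$ pursuers are needed, and they capture the evader in finite time.
\end{theorem}

Keeping the lead at $g$ is no longer enough. The Apollonius ball $\{\Psi<0\}$ may be tangent to $G$, and it moves while the pursuer turns. We show that the evader can displace it only by conceding a lead at $g$ that more than compensates.

In the proofs we take $\rho=1$. The letters $c$ and $C$ denote positive constants that depend only on $\eta$, the $\gamma_i$, and the $\rho_i$. They do not depend on $K$, which is taken large in terms of them. In the next two lemmas, $E$, $P$, and $g$ are initially at least $K$ apart from one another. They therefore stay at least $K/2$ apart up to time $C$.

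\begin{lemma} \label{lem:turnn}
After following its nominal path to $g$ until $t_1$, the pursuer can reach the collision course at a time $t_2\leq C$ in such a way that, on $[t_1,t_2]$,
\begin{align}
\beta\leq\gamma\alpha+C\bar D/K,\qquad \bar D:=\max_{[t_1,t_2]}|D|. \label{eq:betan}
\end{align}
\end{lemma}
\textit{Proof}. For $n=2$ this follows from Lemma \ref{lem:turn}. Let $n\geq3$, so that $\omega_P>\gamma\omega$. Since $\gamma<1$, the map \eqref{eq:H} is smooth in $(w,\nu)$ for $|w|\leq1$. The vectors $u_E$ and $\nu$ rotate at rates of at most $C/K$, and hence so does $H(u_E)$.

First, in a frame that rotates with $H(u_E)$, the pursuer moves its heading to $H(u_E)$ along a shortest arc at the rate $\omega_P/2$. This is admissible for large $K$ and takes time at most $C$. The angle between $h_P$ and $H(u_E)$ never exceeds its value at $t_1$, when $h_P=u_P$. Lemma \ref{lem:angle}, used at times $t_1$ and $t$, gives $\beta\leq C\bar D/K$.

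Next the pursuer uses
\begin{align}
h_P=H(w),\qquad w=(1-\sigma)u_E+\sigma h_E, \nonumber
\end{align}
where $\sigma$ increases from $0$ to $1$ at a constant rate. Since $1-|w|^2=\sigma(1-\sigma)|h_E-u_E|^2$, the square root in \eqref{eq:H} is the Euclidean norm of
\begin{align}
\Big(\sqrt{1-\gamma^2},\ \ \gamma\,w\cdot\nu,\ \ \gamma\sqrt{\sigma(1-\sigma)}\,(h_E-u_E)\Big). \nonumber
\end{align}
As a function of $h_E$, the vector $H(w)$ is thus Lipschitz with constant $\gamma\sqrt{\sigma^2+\sigma(1-\sigma)}\leq\gamma$. Consequently $|\dot h_P|\leq\gamma\omega+C\dot\sigma+C/K$, which is at most $\omega_P$ for a small constant $\dot\sigma$ and large $K$. The same Lipschitz bound gives $\angle(h_P,H(u_E))\leq\gamma\alpha$, and Lemma \ref{lem:angle} yields \eqref{eq:betan}. At $\sigma=1$ the pursuer is on the collision course. \ $\square$

\begin{lemma} \label{lem:half}
Write $T_E,T_P$ for the arrival times at $g$. Suppose that $T_P\leq T_E$ and that the evader's nominal turn angle is $\varphi\leq\pi-\eta$. Let the pursuer play as in Lemma \ref{lem:turnn}. Then, whatever the evader does, $\Psi\geq0$ on the half-space
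\begin{align}
\{x \mid p\cdot(x-g)\geq0\},\qquad p=T_Ee_E-\gamma T_Pe_P. \label{eq:half}
\end{align}
\end{lemma}
\textit{Proof}. Let $E^*(t)$ and $P^*(t)$ be the nominal trajectories and $h^*(t)$ the evader's nominal heading. Put $\delta_E=E-E^*$, $\delta_P=P-P^*$, $\Delta=T_E-T_P\geq0$, and $D_2=D(t_2)$. We bound the deviations in terms of $D_2$.

Consider the first stage. We claim that
\begin{align}
e_E\cdot(h^*-h_E)\geq\tfrac12\sin\eta\;|h^*-h_E|^2. \label{eq:point}
\end{align}
For $t\geq\varphi$ we have $h^*=e_E$, and the left side equals $\frac12|h^*-h_E|^2$. For $0<t<\varphi$, write $h_0=h_E(0)$. Then
\begin{align}
e_E\sin t=h^*\sin\varphi-h_0\sin(\varphi-t), \nonumber
\end{align}
and the turn constraint gives $h_0\cdot h_E\geq\cos t=h_0\cdot h^*$. Hence $e_E\cdot(h^*-h_E)\geq(1-h^*\cdot h_E)\sin\varphi/\sin t$. The ratio $\sin\varphi/\sin t$ is at least $1$ if $\varphi\leq\pi/2$ and at least $\sin\eta$ otherwise, which proves \eqref{eq:point}.

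Integrating \eqref{eq:point} and using the Cauchy--Schwarz inequality gives $-e_E\cdot\delta_E(t_1)\geq c|\delta_E(t_1)|^2$. Since $|g-E|\geq e_E\cdot(g-E)$ and $\delta_P(t_1)=0$, we obtain
\begin{align}
D(t_1)\geq\Delta+c|\delta_E(t_1)|^2. \label{eq:D1}
\end{align}

Consider now the second stage. Because $\gamma<1$, we have $\cos\gamma\alpha-\cos\alpha\geq c\alpha^2$ on $[0,\pi]$. By \eqref{eq:D} and \eqref{eq:betan},
\begin{align}
\dot D\geq c\alpha^2-C\bar D/K. \nonumber
\end{align}
For large $K$ the integral of $C\bar D/K$ over $[t_1,t_2]$ is at most $\bar D/4$. Thus $D\geq-\bar D/4$ throughout, so $\bar D$ is the maximum of $D$ itself, and then $D_2\geq3\bar D/4$. Integrating over the whole stage and using \eqref{eq:D1} gives
\begin{align}
\bar D+\Delta+|\delta_E(t_1)|^2+\int_{t_1}^{t_2}\alpha^2\,dt\leq CD_2. \label{eq:budget}
\end{align}

On $[t_1,t_2]$, the vectors $e_E$ and $e_P$ point from $E^*$ and $P^*$ toward $g$. Hence $|u_E-e_E|\leq C|\delta_E|$ and $|u_P-e_P|\leq C|\delta_P|$, so
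\begin{align}
|\dot\delta_E|\leq\alpha+C|\delta_E|,\qquad |\dot\delta_P|\leq v\beta+C|\delta_P|. \nonumber
\end{align}
From \eqref{eq:betan} and $\beta\leq\pi$ we get $\beta\leq\alpha+C\min\{1,\bar D\}\leq\alpha+C\bar D^{1/2}$. Gronwall's inequality and \eqref{eq:budget} now give
\begin{align}
|\delta_E(t_2)|^2+|\delta_P(t_2)|^2\leq CD_2. \label{eq:dev}
\end{align}

Finally, take all positions at time $t_2$ and expand \eqref{eq:Psi} about $g$:
\begin{align}
\Psi(x)=\Psi(g)+2m\cdot(x-g)+(1-\gamma^2)|x-g|^2, \nonumber
\end{align}
where $m=(g-E)-\gamma^2(g-P)$. Substitute $g-E=(T_E-t_2)e_E-\delta_E$ and $g-P=v(T_P-t_2)e_P-\delta_P$. With $\kappa=1-t_2/T_E>0$ this gives
\begin{align}
m-\kappa p=\gamma t_2\frac{\Delta}{T_E}\,e_P-\delta_E+\gamma^2\delta_P. \nonumber
\end{align}
Since $(\Delta/T_E)^2\leq\Delta$, the bounds \eqref{eq:budget} and \eqref{eq:dev} give $|m-\kappa p|^2\leq CD_2$. On the other hand,
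\begin{align}
\Psi(g)=D_2\big(|g-E|+\gamma|g-P|\big)\geq KD_2/2. \nonumber
\end{align}
Completing the square, we conclude that
\begin{align}
\Psi(x)\geq\Big(\frac K2-\frac{C}{1-\gamma^2}\Big)D_2+2\kappa\,p\cdot(x-g). \nonumber
\end{align}
For large $K$ this is nonnegative on \eqref{eq:half}. \ $\square$

\textit{Proof of Theorem \ref{th:FP}}. The case $B>0$ is Lemma \ref{lem:evader}. Assume $B\leq0$, and let $g$ be the aim point in (ii). It minimizes $\max_if_i$ over $G$, where $f_i=T_E^2-T_i^2$. Call $P_i$ \textit{active} if $f_i(g)=-B$. An active pursuer has $T_i(g)\leq T_E(g)$. By (ii) and \eqref{eq:grad}, $f_i$ is differentiable at $g$ with gradient $2p_i$, where
\begin{align}
p_i=T_E(g)e_E-\gamma_iT_i(g)e_i. \nonumber
\end{align}
Every $x\in G$ satisfies $p_i\cdot(x-g)\geq0$ for some active $i$. Otherwise a short step from $g$ toward $x$ would stay in $G$ and decrease $\max_if_i$.

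Thus $G$ and the open half-spaces $\{p_i\cdot(x-g)<0\}$ of the active pursuers have no common point. These half-spaces all contain $g-e_E$, because $p_i\cdot e_E>0$. By Helly's theorem, $G$ and at most $n$ of them already have no common point. Select the corresponding pursuers.

For each selected pursuer consider the point $P=P_i+r_ie_i$, where the offset $r_ie_i$ is held constant. This point obeys the dynamics of $P_i$ and starts at least $K$ from $E$ and from $g$. Its nominal path is the translated nominal path of $P_i$, and it reaches $g$ at time $T_i(g)$ in the direction $e_i$. Moreover, $P=E$ implies capture. Steer $P$ as in Lemma \ref{lem:turnn} and then as in Lemma \ref{lem:hold}.

All selected pursuers are on the collision course by time $C$, before the evader can reach $G$. By Lemmas \ref{lem:hold} and \ref{lem:half}, the evader cannot afterwards be in any of their half-spaces $\{p_i\cdot(x-g)\geq0\}$ before capture, and these half-spaces cover $G$. Capture occurs in finite time because $v_i-1>0$. \ $\square$

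The two theorems also solve the turn-constrained version of the game of degree of \cite{GarciaACC19}.

\begin{corollary} \label{cor:degree}
In the football game, let the evader be confined to $\Omega$ and start at least $2\rho$ from the sidelines. Let the payoff, which it minimizes, be the infimum of its distance to the goal line before capture. Suppose that it starts above the segment $[0,\bar x]\times\{\bar y\}$, $\bar y>0$. Suppose also that, with this segment as the goal, the hypotheses of Theorem \ref{th:ss} or Theorem \ref{th:FP} hold and $B(\textbf{x})=0$. Then the value of the game is $\bar y$. The evader's nominal path and the pursuers' three-stage strategies form a saddle point.
\end{corollary}
\textit{Proof}. The pursuers keep the evader from touching the segment before capture. By Lemma \ref{lem:evader}, the evader on its nominal path is not captured before it gets there. \ $\square$

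\textit{Remark}. The pursuers need to agree only on the point $g$ and on who takes part; after that they act independently. On the collision course a pursuer's heading is a function of the current positions and of the evader's current heading, which must be observed without delay.

\section{Less Agile Pursuers and Higher Dimensions} \label{sec:fail}
For simple motion, arrival times decide the same speed game in every dimension. With turn constraints, Theorem \ref{th:ss} depends both on the condition $\rho_i\leq\rho$ and on the plane, however small the turning radii are.

\begin{theorem} \label{th:fail}
Consider one pursuer with $v=1$, point capture, and $z(0)\neq0$. Suppose that either
\begin{enumerate}
\item[(a)] $n\geq2$ and $\omega_P<\omega$; or
\item[(b)] $n\geq3$, $\omega_P=\omega$, and $\dot z(0)$ is not a negative multiple of $z(0)$.
\end{enumerate}
Then, for all $\varepsilon,T>0$, the evader can avoid capture on $[0,T]$ while keeping its heading within angle $\varepsilon$ of $h_E(0)$. In particular, let $G$ have dimension $n-1$, and let the ray from $E(0)$ along $h_E(0)$ cross it transversally at a relative interior point. Then the evader wins, whatever the value of $B$.
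\end{theorem}
\textit{Proof}. Let $k$ be a nonzero vector with $k\cdot z\geq0$ and $k\cdot\dot z\geq0$. The second inequality says that $\angle(h_E,k)\leq\angle(h_P,k)$. Suppose that the evader turns toward $k$ at its full rate, and holds that direction if it reaches it. Then this inequality persists, and $k\cdot z$ does not decrease. Note also that if $z\neq0$ and $z\cdot h_E\geq0$, flying straight is safe forever, because $|z+th_E|>t$.

In case (a), assume $\varepsilon<\pi/2$ and put
\begin{align}
\delta=\int_0^{\varepsilon/\omega}\big[\cos(\varepsilon-\omega t)-\cos(\varepsilon-\omega_Pt)\big]\,dt>0. \nonumber
\end{align}
The evader flies straight until $|z|\leq\delta$. It then picks a unit vector $k\perp\dot z$ with $k\cdot z\geq0$, steers toward $k$ for time $\varepsilon/\omega$, and flies straight again. If $k=h_E$ it is already safe. Otherwise $\omega_P<\omega$ makes $k\cdot z$ positive at once, so there is no capture during the maneuver.

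If the evader reaches the direction $k$, it is safe afterwards. If not, its final heading $h$ is at angle $\varepsilon$ from its initial heading, on a shortest arc to $k$. By the triangle inequality for angles, $\angle(h_P,h)\geq\varepsilon$ at the start of the maneuver. Hence $z\cdot h$ increases by at least $\delta$ during the maneuver and is nonnegative at its end. Again the evader is safe.

In case (b), the hypothesis provides $k$ with $k\cdot z>0$ and $k\cdot\dot z\geq0$. Steering toward such a vector avoids capture and preserves both inequalities. The evader chooses a new such vector at the beginning of each time step of length $\delta/\omega$, where $\delta>0$ is now a small parameter.

There is a vector $k'$ orthogonal to $z$ and $\dot z$ that is not parallel to $h_E$. If $\dot z=0$ this holds because $z^\perp$ has dimension at least two. If $\dot z\neq0$ it holds because $n\geq3$ and $h_E\cdot\dot z=|\dot z|^2/2\neq0$. Replacing $k$ by $k+Mk'$ changes neither inner product. Let $a$ be the unit vector orthogonal to $h_E$ along which the evader then starts to turn. As $M\to\pm\infty$ it tends to two opposite limits, so $M$ can be chosen with $a\cdot h_E(0)\geq-\delta$.

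During the step the heading is $h\cos\theta+a\sin\theta$ with $0\leq\theta\leq\delta$, where $h$ is its value at the beginning of the step. So $h_E\cdot h_E(0)$ decreases by at most $\frac32\delta^2$ per step, and by at most $\frac32\delta^2(\omega T/\delta+1)$ on $[0,T]$. This tends to zero with $\delta$.

For the last assertion, choose $T$ larger than the distance to the crossing point and $\varepsilon$ small. \ $\square$

The choice of side in case (b) is Besicovitch's device from the lion and man problem \cite{Littlewood53}, applied on the sphere of headings. In the plane the headings form a circle and that choice is not available.

\section{Conclusions} \label{sec:concl}
The Barrier surface of the cooperative football differential game was obtained exactly for well-separated Dubins cars. Under the hypotheses of Theorems \ref{th:ss} and \ref{th:FP}, the sign of one explicit function of the arrival times determines the winner, and a three-stage strategy wins for the pursuers even on the surface itself. For equal speeds the circular cross-sections of the simple motion game become involutes of circles. The same speed criterion fails for a less agile pursuer and for identical vehicles in three dimensions. The results do not cover close encounters, the headings excluded by condition (ii), or faster pursuers that violate the acceleration hypothesis of Theorem \ref{th:FP}.

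\begin{thebibliography}{18}

\bibitem{Isaacs65}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{Garcia20}
E.~Garcia, D.~W. Casbeer, and M.~Pachter, ``The barrier surface in the cooperative football differential game,'' arXiv:2006.03682, 2020.

\bibitem{GarciaACC19}
E.~Garcia, D.~W. Casbeer, A.~Von~Moll, and M.~Pachter, ``Cooperative two-pursuer one-evader blocking differential game,'' in \emph{American Control Conference}, 2019, pp. 2702--2709.

\bibitem{YanShi19}
R.~Yan, Z.~Shi, and Y.~Zhong, ``Task assignment for multiplayer reach-avoid games in convex domains via analytical barriers,'' \emph{IEEE Transactions on Robotics}, vol.~36, no.~1, 2020.

\bibitem{Lee21}
Y.~Lee and E.~Bakolas, ``Guarding a target set from a single attacker in the Euclidean space,'' arXiv:2109.07075, 2021.

\bibitem{Ivanov26}
S.~Ivanov and E.~Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.

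\bibitem{Mitchell05}
I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~7, pp. 947--957, 2005.

\bibitem{Yan21}
R.~Yan, R.~Deng, H.~Lai, W.~Zhang, Z.~Shi, and Y.~Zhong, ``Multiplayer homicidal chauffeur reach-avoid games via guaranteed winning strategies,'' arXiv:2107.04709, 2021.

\bibitem{Yan23}
R.~Yan, X.~Duan, R.~Zou, X.~He, Z.~Shi, and F.~Bullo, ``Multiplayer homicidal chauffeur reach-avoid games: A pursuit enclosure function approach,'' arXiv:2311.02389, 2023.

\bibitem{Pourghorban25}
A.~Pourghorban and D.~Maity, ``Target defense against sequentially arriving intruders: Algorithm for agents with Dubins dynamics,'' arXiv:2511.12329, 2025.

\bibitem{Merz72}
A.~W. Merz, ``The game of two identical cars,'' \emph{Journal of Optimization Theory and Applications}, vol.~9, no.~5, pp. 324--343, 1972.

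\bibitem{Cockayne67}
E.~Cockayne, ``Plane pursuit with curvature constraints,'' \emph{SIAM Journal on Applied Mathematics}, vol.~15, no.~6, pp. 1511--1516, 1967.

\bibitem{Rublein72}
G.~T. Rublein, ``On pursuit with curvature constraints,'' \emph{SIAM Journal on Control}, vol.~10, no.~1, pp. 37--39, 1972.

\bibitem{Chaudhari20}
A.~Chaudhari and D.~Chakraborty, ``A time-optimal feedback control for a particular case of the game of two cars,'' arXiv:2001.01414, 2020.

\bibitem{Petrosyan93}
L.~A. Petrosjan, \emph{Differential Games of Pursuit}. Singapore: World Scientific, 1993.

\bibitem{Cockayne75}
E.~J. Cockayne and G.~W.~C. Hall, ``Plane motion of a particle subject to curvature constraints,'' \emph{SIAM Journal on Control}, vol.~13, no.~1, pp. 197--220, 1975.

\bibitem{Bui94}
J.-D. Boissonnat and X.-N. Bui, ``Accessibility region for a car that only moves forwards along optimal paths,'' INRIA Research Report 2181, 1994.

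\bibitem{Littlewood53}
J.~E. Littlewood, \emph{A Mathematician's Miscellany}. London: Methuen, 1953.

\end{thebibliography}

\end{document}
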